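# Solving Sparse Systems with Spectral Outliers under Unknown Diagonal Scalings

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider sparse linear systems that are well conditioned apart from $k$ large singular values, but only after a diagonal rescaling that is not given. Let $A\in\mathbb R^{n\times d}$ have $s$-sparse rows. If some column scaling of $A$ has such a spectrum, we solve $A^\top Ax=b$ to high accuracy in

$$n^{o(1)}\,\widetilde O\Big(ns+\sqrt{d/k}\,k^2+k^{\omega+\eta}\Big)$$

bit operations, for any fixed $\eta>0$. For square systems, both the rows and the columns may carry unknown polynomially bounded scalings. The bound matches the one proved by Liu, Nguyen, Peng, and Yang when no rescaling is needed.

The solver first finds a scaling with $O(k\log n)$ outliers, by following a convex potential whose gradient consists of amplified ridge leverage scores. For $k=0$, this gives near-optimal two-sided diagonal preconditioning, among polynomially bounded scalings, at the cost of polylogarithmically many solves with the well-scaled matrix. Under the Unique Games Conjecture, the factor $\log n$ for two-sided scaling cannot be made constant.

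## Contents

1. Introduction
2. Preliminaries
3. Overview
4. Outlier Potentials and Amplified Ridge Scores
5. Constructing the Scaling and Solving

Appendix A. Hardness Reductions

## 1 Introduction

A recent line of work solves linear systems quickly when all but a few singular values are comparable to the smallest one [DY24, DMY25, DS25]. The relevant parameter is the tail condition number

$$\kappa_k(A)=\sigma_{k+1}(A)/\sigma_d(A).$$

For matrices with $s$-sparse rows and $\kappa_k(A)=O(1)$, Liu, Nguyen, Peng, and Yang [LNPY26] solve the normal equations in $\widetilde O(\mathcal T(k))$ bit operations, where

$$\mathcal T(k)=n^{o(1)}\Big(ns+\sqrt{d/k}\,k^2+k^{\omega+\eta}\Big)\qquad(k\ge1).$$

Here $\omega$ is the matrix multiplication exponent and $\eta>0$ is fixed. We also put $\mathcal T(0)=\mathrm{nnz}(A)$.

Their two hypotheses respond differently to a change of units. Rescaling the variables of a regression problem, or the equations of a square system, gives an equivalent problem with the same sparsity. It can, however, destroy the flat tail completely.

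Normalizing the columns does not repair this. Let $A$ consist of $I_d$ and the extra row $\Lambda(e_1+e_2)^\top$, so that $\kappa_1(A)=1$. After normalization, one singular value is $(1+\Lambda^2)^{-1/2}$ and the others are at least $1$. The normalized matrix therefore has $\kappa_k>\Lambda$ for every $k\le d-2$.

We ask whether it is enough that good units *exist*, and show that it is.

Throughout, $A\in\mathbb R^{n\times d}$ has full column rank, $n\ge d\ge2$, at most $s$ nonzeros per row, and condition number $\mathrm{poly}(n)$. The entries of $A$ and $b$, and the parameter $K\ge1$, are $O(\log n)$-bit rationals. A positive diagonal matrix is *bounded* if its diagonal entries lie between $n^{-O(1)}$ and $n^{O(1)}$. The algorithms know the exponents in these promises, and hidden constants may depend on them.

**Theorem 1.1 (Main theorem).** *Let $k\in\{0,\dots,d-1\}$, $K$, and $\epsilon\in(0,1)$ be given. Consider either of the following cases.*

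*(a) Some positive diagonal $Q$ satisfies $\kappa_k(AQ)\le K$, and $x^\star=(A^\top A)^{-1}b$.*

*(b) $A$ is square, some bounded $P,Q$ satisfy $\kappa_k(PAQ)\le K$, and $x^\star=A^{-1}b$.*

*A randomized algorithm that is not told the scaling finds, with high probability, a vector $\widetilde x$ with $\|\widetilde x-x^\star\|\le\epsilon$ in $\widetilde O(K\,\mathcal T(k))$ bit operations.*

Hypothesis (a) says that $D\preceq A^\top A\preceq K^2D+Z$ for some positive diagonal $D$ and some positive semidefinite $Z$ of rank at most $k$. It describes a low-rank signal above noise whose variances are unequal and unknown.

The theorem follows from an algorithm that finds a good scaling. This algorithm also tolerates small outliers, at no extra cost.

**Theorem 1.2 (Scaling with outliers).** *Suppose that, for some bounded $P^\star,Q^\star$, the matrix $P^\star AQ^\star$ has at most $k$ singular values above $K$ and at most $\ell$ below $1$. Assume that either $A$ is square or $P^\star=I$. Let $k,\ell\in\{0,\dots,d-1\}$, $K$, and $\xi\in(0,1/2]$ be given, with $1/\xi\le\mathrm{polylog}(n)$.*

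*In $\widetilde O(K\,\mathcal T(k))$ bit operations, a randomized algorithm finds bounded $P,Q$, with $P=I$ in the second case, such that with high probability $PAQ$ has*

- *at most $O(k\log n/\xi)$ singular values above $(1+\xi)K$, and*
- *at most $O(\ell\log n/\xi)$ singular values below $1-\xi$.*

In particular, $k=\ell=0$ gives condition number $(1+O(\xi))K$ in $\widetilde O(K\,\mathrm{nnz}(A))$ bit operations.

**Comparison.** The closest earlier results are the solver of [LNPY26], which we call as a black box, and the diagonal preconditioning algorithms of Jambulapati, Li, Musco, Shiragur, Sidford, and Tian [JLM+23]. The latter scale one side of $A$ and allow no outliers. To our knowledge, no nearly linear time algorithm was known for two-sided scaling even when $k=0$ and $K=O(1)$.

| Method | Unknown scaling | Large outliers | Running time |
|---|---|---|---|
| General square solver [Kel26] | no promise needed | any number | $\widetilde O(d\cdot\mathrm{nnz}(A))$ |
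| Ridge chain [LNPY26] | none | $k$ | $\widetilde O(\mathcal T(k))$ for $K=O(1)$ |
| Structured SDP [JLM+23] | one side | $0$ | $\widetilde O(K^3\,\mathrm{nnz}(A))$ |
| Convex programming [BM94, QGH+22] | both sides | $0$ | polynomial |
| This work | columns, or both sides if square | $k\ge0$ | $\widetilde O(K\,\mathcal T(k))$ |

Table 1: Here $K$ is a ratio of singular values, so the corresponding ratio for the Gram matrix is $K^2$.

**Can the guarantee be strengthened?** Theorem 1.2 increases the number of outliers, and it does not scale the rows of a tall matrix. The next result shows that neither restriction can simply be removed.

**Theorem 1.3 (Hardness of scaling).** *Fix an integer $c\ge1$ and a constant $\zeta\in(0,1)$.*

*(a) Assume the Unique Games Conjecture. Given a square $A$ and $k$, it is NP-hard to distinguish between the following cases:*

- *some bounded $P,Q$ have $\kappa_k(PAQ)\le2$;*
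- *all positive diagonal $P,Q$ with $\kappa_0(P)\le2^{n^{1/3}}$ have $\kappa_{ck}(PAQ)>n^c$.*

*(b) Suppose $A$ has $3$-sparse rows and some bounded $P^\star$ has $\kappa_k(P^\star A)\le2$. Unless NP has randomized quasi-polynomial time algorithms, no polynomial-time algorithm finds, for all such inputs, a positive diagonal $P$ with $\kappa_{k'}(PA)\le n^c$ for some $k'\le k\,2^{\log^{1-\zeta}n}$.*

We do not determine whether $\log n$ is the best factor for two-sided scaling. Boundedness in Theorem 1.1(b) is also a real assumption: unrestricted scalings bring any triangular matrix with unit diagonal arbitrarily close to the identity.

**Related work.** Optimal diagonal scaling is a classical problem [Bau63, vdS69]. Writing a matrix exactly as a diagonal matrix plus a positive semidefinite matrix of least rank is NP-hard [TVZ22]. Statistical methods equalize heteroscedastic noise under random models [LSP+26], whereas our inputs are worst case.

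Several ingredients of our proof have precedents. Convexity of the norm under exponential scalings appears in [SO90]. Its extension to convex functions of log singular values belongs to the geometry of positive definite matrices [Bha07], and geodesic convexity is applied to preconditioning in [DET25]. Optimizing log scalings over an $\ell_\infty$ box is familiar from nonnegative matrix scaling [CMTV17, ALOW17], and our step is that of Frank and Wolfe [FW56]. Polynomial sharpening of a ridge projector comes from [FMMS16], and estimating scores by random projection from [SS11]. Homotopies that bootstrap a solver appear in [LMP13, JLM+23].

Our contribution is a potential and a homotopy that combine these tools while keeping *every intermediate matrix* in the class handled by [LNPY26].

### 1.1 Roadmap of the paper

Section 2 states the solvers we use, and Section 3 outlines the argument. Section 4 defines the potential, proves convexity and smoothness, and estimates its gradient. Section 5 gives the scaling algorithm and proves Theorems 1.1 and 1.2. Appendix A proves Theorem 1.3.

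## 2 Preliminaries

### 2.1 Notations

Singular values are listed in decreasing order, and we set $\kappa_k=1$ for $k\ge d$. Unmarked norms are Euclidean or spectral, and $\preceq$ is the Loewner order. $\mathrm{Diag}(x)$ is the diagonal matrix with diagonal $x$, while $\mathrm{diag}(X)$ is the vector of diagonal entries of $X$. Logarithms are natural.

The notation $\widetilde O$ hides $\mathrm{polylog}(n/\epsilon)$ factors, with $\epsilon=1/2$ when no solution accuracy is specified. High probability means failure probability $(n/\epsilon)^{-C}$ for any desired constant $C$. We make polynomially many randomized calls, so by a union bound we may assume that all succeed.

Scalings are written in logarithmic coordinates:

$$B(z)=e^{\mathrm{Diag}(u)}A\,e^{\mathrm{Diag}(v)}.$$

In the *square case*, $n=d$ and $z=(u,v)$. In the *column case*, $u=0$ and $z=v$.

### 2.2 Finite-Precision Solver Primitives

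We use two results of [LNPY26].

**Lemma 2.1 (Theorem 1.1 of [LNPY26]).** *If $A$ and $b$ satisfy the standing assumptions, $1\le k<d$, and $\kappa_k(A)=O(1)$, then $(A^\top A)^{-1}b$ can be computed to Euclidean error $\epsilon$, with high probability, in $\widetilde O(\mathcal T(k))$ bit operations.*

**Lemma 2.2 (Lemmas 2.3 and 6.4 of [LNPY26], after [DS25]).** *Let $0\prec M\preceq N\preceq\kappa M$, where $\kappa\le\mathrm{poly}(n)$ and the inputs have polynomial magnitude and polylogarithmic bit length. Suppose a routine solves systems in $N$ to relative $N$-norm error $(20\kappa)^{-1}$. If $\log(1/\vartheta)=\widetilde O(1)$, a system in $M$ can be solved to relative $M$-norm error $\vartheta$ using $O(\sqrt\kappa\log(2/\vartheta))$ calls to that routine, products with $M$, and vector operations, all at polylogarithmic precision.*

Together they solve ridge systems for any scaling with few large singular values.

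**Lemma 2.3 (Scaled ridge solves).** *Let $P,Q$ be given bounded scalings, and suppose $B=PAQ$ has at most $k'\le k\cdot\mathrm{polylog}(n)$ singular values above $2K$. Let $0\le\nu\le2K^2$ and assume $M=B^\top B+\nu I\succeq I/2$. For any $g$ and any $\vartheta$ with $\log(1/\vartheta)=\widetilde O(1)$, we can compute $M^{-1}g$ to error $\vartheta\|g\|$, with high probability, in $\widetilde O(K\,\mathcal T(k))$ bit operations.*

*Proof.* The spectrum of $M$ lies in $[1/2,\mathrm{poly}(n)]$. Hence polylogarithmically many bits of $B$, $\nu$, and the normalized right-hand side suffice. Converting between Euclidean and $M$-norm error changes $\vartheta$ only by a polynomial factor.

If $k=0$, then $M\preceq6K^2I$, and we apply Lemma 2.2 with $N=7K^2I$.

Otherwise, round the nonzeros of $B$ to $O(\log n)$ bits, obtaining $\widetilde B$ with $\|\widetilde B-B\|\le1/2$. Put

$$\widehat B=\begin{pmatrix}\widetilde B\\ KI_d\end{pmatrix},\qquad N=3\widehat B^\top\widehat B.$$

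The matrix $\widehat B$ has at most $2n$ rows, each $s$-sparse, and $\sigma_d(\widehat B)\ge K$. At most $k'$ of its singular values exceed $\sqrt{(2K+1/2)^2+K^2}\le3K$. Thus Lemma 2.1 applies with parameter $\min\{k',d-1\}$. After normalizing and rounding the right-hand side, it solves systems in $N$ to any inverse-polynomial relative error in $\widetilde O(\mathcal T(k))$ bit operations.

We have $B^\top B\preceq2\widetilde B^\top\widetilde B+I/2$, and likewise with $B$ and $\widetilde B$ exchanged. These inequalities give $M\preceq N\preceq15K^2M$, so Lemma 2.2 needs $\widetilde O(K)$ calls. □

## 3 Overview

**A convex count of outliers.** We replace the numbers of large and small outliers by smooth versions of

$$F_+(z)\approx\sum_i\max\Big\{0,\log\frac{\sigma_i(B(z))}{K}\Big\},\qquad F_-(z)\approx\sum_i\max\Big\{0,\log\frac1{\sigma_i(B(z))}\Big\}.$$

Both are convex in $z$. At the hidden scaling, each outlier contributes $O(\log n)$ and the rest of the spectrum contributes almost nothing. This is the source of the logarithmic loss.

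**Gradients are ridge scores.** The gradient of $F_+$ consists of the diagonals of soft projectors onto the large singular directions. We choose the smoothing so that these projectors are squares of low-degree polynomials in a ridge resolvent. The same works for $F_-$, because its slope in $\log\sigma_i$ stays bounded as $\sigma_i\to0$. In particular, we never invert a badly scaled matrix.

**Avoiding circularity.** Ridge solves are fast only if the current scaling already has few large outliers. We therefore start by scaling $A$ down until it has none, and give $F_-$ a very small weight. We then raise that weight slowly, taking one descent step per increase. The hidden scaling has low potential for every weight we use, so the descent keeps up. As a result, $F_+$ remains small while the bottom of the spectrum rises.

**Running time.** The second derivative of the potential in direction $h$ is at most $\mathrm{polylog}(n)\,\|h\|_\infty^2$ times the potential itself. The search box has $\ell_\infty$ radius $O(\log n)$. These two facts give polylogarithmically many steps, each using polylogarithmically many ridge solves.

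## 4 Outlier Potentials and Amplified Ridge Scores

Assume the hypotheses of Theorem 1.2, and let $z^\star$ represent the promised scaling. We may take $\xi$ to be a power of two. Choose a positive integer $R=O(\log n)$ such that $\|z^\star\|_\infty\le R$ and the singular values of $A$ lie in $[e^{-R},e^R]$. Then

$$|\log\sigma_i(B(z))|\le3R\qquad\text{whenever }\|z\|_\infty\le R.\tag{1}$$

### 4.1 A Soft Hinge

Set $\theta=\xi/6$ and $\delta=\theta/20$. Choose an odd integer $q=O(\theta^{-2}\log n)$ with $(\cosh\theta)^{2-2q}\le\delta/d$, and put $p=4q$. Using the majority polynomial

$$\pi(w)=\sum_{j>q/2}\binom qj w^j(1-w)^{q-j},$$

define

$$\psi(t)=\pi\Big(\frac{e^{2t}}{1+e^{2t}}\Big)^2,\qquad\varphi(t)=\int_{-\infty}^{t-\theta}\psi(r)\,dr.$$

**Lemma 4.1 (Hinge bounds).** *The function $\varphi$ is smooth and satisfies*

$$0<\varphi'\le p\varphi,\qquad0\le\varphi''\le p\varphi',\qquad\varphi(t)\le\delta/d+\max\{t,0\}.$$

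*Moreover, $\varphi(t)\ge\theta/4$ for $t\ge2\theta$.*

*Proof.* As a binomial tail probability, $\pi$ increases from $0$ to $1$ on $[0,1]$, with $\pi(1/2)=1/2$. So $\psi$ is increasing, $0<\psi<1$, and $\psi(0)=1/4$. This gives $\varphi'>0$, $\varphi''\ge0$, and the last claim.

Next,

$$\sqrt{\psi(t)}=\sum_{j>q/2}\binom qj\frac{e^{(2j-q)t}}{(2\cosh t)^q}.$$

Each term has logarithmic derivative at most $2q$, so $\psi'\le p\psi$. Integrating gives $\varphi'\le p\varphi$.

For $t\le0$, the same formula gives $\psi(t)\le(\cosh t)^{-2q}$. Therefore

$$\varphi(0)\le(\cosh\theta)^{2-2q}\int_{-\infty}^0(\cosh r)^{-2}\,dr\le\delta/d.$$

The upper bound on $\varphi$ follows because $0<\varphi'<1$. □

**Definition 4.2 (Outlier potentials).** *Let*

$$F_+(z)=\sum_{i=1}^d\varphi\big(\log\sigma_i(B(z))-\log K\big),\qquad F_-(z)=\sum_{i=1}^d\varphi\big(-\log\sigma_i(B(z))\big).$$

*With $\alpha=e^{-2\theta}$ and $\beta=e^{2\theta}K^2$, define for positive definite $G$*

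$$X_+(G)=\pi\big(I-\beta(G+\beta I)^{-1}\big),\qquad X_-(G)=\pi\big(\alpha(G+\alpha I)^{-1}\big).$$

The identity

$$I-\nu(BB^\top+\nu I)^{-1}=B(B^\top B+\nu I)^{-1}B^\top\tag{2}$$

shows that $X_+(BB^\top)^2$ is a polynomial in the matrix whose diagonal lists the ridge leverage scores of $B$. We call the diagonal entries of the matrices $X_\pm^2$ *amplified ridge scores*.

### 4.2 Convexity and Smoothness

One second-derivative formula gives both properties.

**Lemma 4.3 (Derivatives of the potentials).** *Writing $B=B(z)$, we have*

$$\nabla_vF_\pm=\pm\,\mathrm{diag}\big(X_\pm(B^\top B)^2\big),$$

*and in the square case also $\nabla_uF_\pm=\pm\,\mathrm{diag}\big(X_\pm(BB^\top)^2\big)$. Each $F\in\{F_+,F_-\}$ is convex and satisfies $\|\nabla F\|_1\le2pF$. If $\|h\|_\infty\le1/(4p)$, then*

$$F(z+h)\le F(z)+\langle\nabla F(z),h\rangle+10p^2\|h\|_\infty^2F(z).\tag{3}$$

*Proof.* In the column case, replacing $A$ by $(A^\top A)^{1/2}$ leaves $B^\top B$ unchanged. So it suffices to treat the square case.

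Write $F=\sum_if(\log\sigma_i)$, where $f(t)$ is $\varphi(t-\log K)$ or $\varphi(-t)$. By Lemma 4.1, $f'$ has constant sign, $|f'|\le pf$, and $0\le f''\le p|f'|$.

Fix any $z,h$, and put $E=\mathrm{Diag}(h)$ and $J(t)=F(z+th)$. The symmetric matrix

$$S_t=\begin{pmatrix}0&B(z+th)\\B(z+th)^\top&0\end{pmatrix}=e^{tE}S_0e^{tE}$$

is invertible, with eigenvalues $\pm\sigma_i(B(z+th))$. It satisfies $\dot S_t=ES_t+S_tE$ and $J(t)=\frac12\mathrm{tr}\,f(\log|S_t|)$. With $g(\lambda)=f'(\log|\lambda|)$, differentiation gives

$$J'(t)=\mathrm{tr}\big(E\,g(S_t)\big).$$

Since $g$ is even, $g(S_0)$ is block diagonal, with blocks $f'(\frac12\log BB^\top)$ and $f'(\frac12\log B^\top B)$. The gradient formulas now follow from

$$\varphi'(\log\sigma-\log K)=\pi\Big(\frac{\sigma^2}{\sigma^2+\beta}\Big)^2,\qquad\varphi'(-\log\sigma)=\pi\Big(\frac{\alpha}{\sigma^2+\alpha}\Big)^2.$$

As $g(S_0)$ is definite, we also get $\|\nabla F\|_1=2\sum_i|f'(\log\sigma_i)|\le2pF$.

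For the second derivative, let $\lambda_a$ be the eigenvalues of $S_t$, and write $g_a=g(\lambda_a)$. Let $E_{ab}$ be the entries of $E$ in an orthonormal eigenbasis of $S_t$. The Daleckii–Krein formula for the derivative of a matrix function [Bha97, Theorem V.3.3] gives

$$J''(t)=\sum_{a,b}c_{ab}E_{ab}^2,\qquad c_{ab}=\frac{\lambda_a+\lambda_b}{\lambda_a-\lambda_b}(g_a-g_b),$$

where $c_{ab}=2f''(\log|\lambda_a|)$ if $\lambda_a=\lambda_b$. We claim that

$$0\le c_{ab}\le3p\,(|g_a|+|g_b|).\tag{4}$$

This is immediate when $\lambda_a=\pm\lambda_b$. Otherwise, the fraction in $c_{ab}$ has the sign of $\lambda_a^2-\lambda_b^2$. Since $f'$ is nondecreasing, $c_{ab}\ge0$.

For the upper bound, let $\Delta=\big|\log|\lambda_a|-\log|\lambda_b|\big|>0$. Then

$$\left|\frac{\lambda_a+\lambda_b}{\lambda_a-\lambda_b}\right|\le\frac{e^\Delta+1}{e^\Delta-1}\le1+\frac2\Delta.$$

Because $f'$ has constant sign and $\log|f'|$ is $p$-Lipschitz,

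$$|g_a-g_b|\le\min\{1,p\Delta\}\max\{|g_a|,|g_b|\}.$$

Multiplying these two bounds and using $1+2p\le3p$ proves (4).

Now $\sum_bE_{ab}^2\le\|h\|_\infty^2$ and $\sum_a|g_a|\le2pJ(t)$. Hence

$$0\le J''(t)\le6p\|h\|_\infty^2\sum_a|g_a|\le12p^2\|h\|_\infty^2J(t).$$

The lower bound proves convexity. If $\|h\|_\infty\le1/(4p)$, then $|J'|\le2p\|h\|_\infty J\le J/2$, so $J(t)\le\sqrt e\,J(0)$ on $[0,1]$. Taylor's theorem and $6\sqrt e<10$ give (3). □

### 4.3 Outlier Bounds

Define

$$a_+=3Rk+\delta,\qquad a_-=3R\ell+\delta,\qquad\Phi_\mu(z)=\frac{F_+(z)}{a_+}+\frac{F_-(z)}{\mu}.$$

Call a pair $(z,\mu)$ *safe* if $\|z\|_\infty\le R$, $\mu\ge a_-$, and $\Phi_\mu(z)\le4$.

**Lemma 4.4 (Safe pairs).** *For every $\mu\ge a_-$, we have $\Phi_\mu(z^\star)\le2$. If $(z,\mu)$ is safe, at most $\lceil48Rk/\theta\rceil$ singular values of $B(z)$ exceed $e^{2\theta}K$. If also $\mu=a_-$, at most $\lceil48R\ell/\theta\rceil$ lie below $e^{-2\theta}$.*

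*Proof.* The upper bound in Lemma 4.1 and (1) give $F_\pm(z^\star)\le a_\pm$, proving the first claim.

At a safe pair, $F_+(z)\le4a_+$. Each singular value above $e^{2\theta}K$ contributes at least $\theta/4$ to $F_+(z)$. Their number is therefore an integer no larger than

$$16a_+/\theta=48Rk/\theta+4/5.$$

This gives the stated ceiling, which is zero when $k=0$. The argument for $F_-$ is the same. □

### 4.4 Score Estimation

At a safe pair, Lemma 2.3 applies, so the gradient can be estimated quickly.

> **AmplifiedScoreGradient:** Gradient estimate from ridge solves.
>
> **Input:** a safe pair $(z,\mu)$.
>
> **Output:** a vector $\widehat g$.
>
> **Guarantee:** with high probability, $\|\widehat g-\nabla\Phi_\mu(z)\|_1\le1/(4R)$.
>
> **Description:**
>
> 1. Draw $r=O(p^2R^2\log(n/\epsilon))$ independent uniform vectors $w_1,\dots,w_r\in\{-1,1\}^d$.
> 2. For each of the at most four matrices $X$ in the gradient formulas of Lemma 4.3, compute $Xw_1,\dots,Xw_r$ by Horner's rule, using Lemma 2.3 and (2).
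> 3. Estimate $(X^2)_{ii}$ by $\frac1r\sum_j(Xw_j)_i^2$. Substitute these estimates into $\nabla F_+/a_++\nabla F_-/\mu$.

**Lemma 4.5 (Gradient estimator).** *The guarantee of* AmplifiedScoreGradient *holds, and the routine takes $\widetilde O(K\,\mathcal T(k))$ bit operations.*

*Proof.* First suppose the products are exact. Each $X$ is symmetric, so $(X^2)_{ii}=\|Xe_i\|^2$. By the Johnson–Lindenstrauss lemma for random signs [Ach03], all these quantities are estimated within relative error $1/(64pR)$ with high probability. By Lemma 4.3, the total $\ell_1$ error is at most

$$\frac1{64pR}\left(\frac{\|\nabla F_+\|_1}{a_+}+\frac{\|\nabla F_-\|_1}{\mu}\right)\le\frac{2p\,\Phi_\mu(z)}{64pR}\le\frac1{8R}.$$

Each $X$ equals $\pi(C)$ for a matrix $0\preceq C\preceq I$. By (2), a product with $C$ needs one solve in $B^\top B+\nu I$, where $\nu\in\{\alpha,\beta\}\subset[1/2,2K^2]$, and at most two sparse products. Since $e^{2\theta}\le2$, Lemma 4.4 supplies the outlier bound required by Lemma 2.3.

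The absolute values of the coefficients of $\pi$ sum to at most $3^q$. Suppose each product with $C$ has error at most $\vartheta\le1/q$ times its input norm. Then Horner's rule computes $Xw_j$ to error $O(q3^q\vartheta\sqrt d)$. We have $\|Xw_j\|\le\sqrt d$ and $a_+,\mu\ge\delta$, so a choice $\vartheta=4^{-q}n^{-O(1)}$ adds at most $1/(8R)$ to the $\ell_1$ error.

Finally, $\log(1/\vartheta)=\widetilde O(1)$, and the number of ridge solves is at most $4rq=\widetilde O(1)$. □

## 5 Constructing the Scaling and Solving

This section lowers $\mu$ to $a_-$ through a sequence of safe pairs, then uses the resulting scaling to solve the original system.

### 5.1 Following the Path

> **ScalePath:** Diagonal scaling with few outliers.
>
> **Input:** $A,k,\ell,K,\xi$ as in Theorem 1.2.
>
> **Output:** a vector $z$ of log scalings.
>
> **Guarantee:** with high probability, $(z,a_-)$ is safe.
>
> **Description:**
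>
> 1. Let $\gamma$ be the largest power of two not exceeding $1/(320p^2R^2)$. Set $z=-R\mathbf 1$ and $\mu=3Rd+\delta$.
> 2. While $\mu>a_-$, compute $\widehat g$ by AmplifiedScoreGradient$(z,\mu)$ and update
> $$z\leftarrow(1-\gamma)z-\gamma R\,\mathrm{sign}(\widehat g),\qquad\mu\leftarrow\max\Big\{a_-,\frac{\mu}{1+\gamma/4}\Big\}.$$
> 3. Return $z$.

**Lemma 5.1 (Path invariant).** *With high probability, every pair visited by* ScalePath *is safe. The routine takes $O(\xi^{-4}\log^5n)$ iterations and $\widetilde O(K\,\mathcal T(k))$ bit operations.*

*Proof.* Initially $\|B(z)\|\le1$. Lemma 4.1 and (1) give $F_+(z)\le\delta$ and $F_-(z)\le3Rd+\delta$. Thus $\Phi_\mu(z)\le2$, and the first pair is safe.

Suppose $(z,\mu)$ is safe, and let $\widehat z=-R\,\mathrm{sign}(\widehat g)$. This point minimizes $\langle\widehat g,\cdot\rangle$ over the box of radius $R$, which contains $z^\star$. By Lemma 4.5, convexity, and Lemma 4.4,

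$$\begin{aligned}\langle\nabla\Phi_\mu(z),\widehat z-z\rangle&\le\langle\nabla\Phi_\mu(z),z^\star-z\rangle+2R\,\|\widehat g-\nabla\Phi_\mu(z)\|_1\\&\le2-\Phi_\mu(z)+\tfrac12.\end{aligned}$$

The step $h=\gamma(\widehat z-z)$ keeps $z$ in the box and has $\|h\|_\infty\le2R\gamma\le1/(4p)$. Inequality (3) also holds for $\Phi_\mu$, a positive combination of $F_+$ and $F_-$. Its quadratic term is at most $160p^2R^2\gamma^2\le\gamma/2$. Therefore

$$\Phi_\mu(z+h)\le(1-\gamma)\Phi_\mu(z)+3\gamma\le4-\gamma.$$

Updating $\mu$ multiplies the potential by at most $1+\gamma/4$. Since $(1+\gamma/4)(4-\gamma)\le4$, the new pair is safe.

Because $a_-\ge\delta$, the number of iterations is $O(\gamma^{-1}\log(Rd/\delta))=O(\xi^{-4}\log^5n)$. Each update adds $O(\log(1/\gamma))$ bits to $\mu$ and to each coordinate of $z$, so both can be stored exactly. Lemma 4.5 bounds the cost of an iteration. □

### 5.2 Final Proof

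*Proof of Theorem 1.2.* Run ScalePath. By Lemmas 5.1 and 4.4, $B(z)$ has $O(k\log n/\xi)$ singular values above $e^{2\theta}K$ and $O(\ell\log n/\xi)$ below $e^{-2\theta}$.

Round each scaling factor to an $O(\log n)$-bit rational within a factor $e^{\pm\theta/2}$, keeping $P=I$ in the column case. Every singular value changes by a factor between $e^{-\theta}$ and $e^\theta$. The theorem follows from $e^{3\theta}\le1+\xi$ and $e^{-3\theta}\ge1-\xi$. □

*Proof of Theorem 1.1.* We first check that the promise of Theorem 1.2 holds with $\ell=0$ and $2K$ in place of $K$.

In case (b), divide $Q$ by $\sigma_d(PAQ)$. The scaling remains bounded, and the smallest singular value becomes $1$.

In case (a), normalize so that $\sigma_d(AQ)=1$, and put $D=Q^{-2}$. Then $D\preceq A^\top A$. Define

$$D^\star=\tfrac12\big(D+\sigma_d(A)^2I\big),\qquad Q^\star=(D^\star)^{-1/2}.$$

The diagonal entries of $D^\star$ lie in $[\sigma_d(A)^2/2,\sigma_1(A)^2]$, so $Q^\star$ is bounded. Since $D^\star\preceq A^\top A$, we have $\sigma_d(AQ^\star)\ge1$. Since $\|Q^{-1}Q^\star\|\le\sqrt2$, we have $\sigma_{k+1}(AQ^\star)\le2K$.

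Apply Theorem 1.2 with $\xi=1/4$, and now let $P,Q$ denote its output. The matrix $B=PAQ$ has $\sigma_d(B)\ge3/4$ and $O(k\log n)$ singular values above $5K/2$. Lemma 2.3 therefore applies with $\nu=0$ and $2K$ in place of $K$. In the two cases, respectively,

$$x^\star=Q(B^\top B)^{-1}Qb\qquad\text{and}\qquad x^\star=Q(B^\top B)^{-1}B^\top Pb.$$

All factors have polynomially bounded norm, so one solve with $\vartheta=\epsilon/\mathrm{poly}(n)$ gives the required accuracy. The total cost is $\widetilde O(K\,\mathcal T(k))$ bit operations. □

Lemma 2.1 is used only on matrices with the sparsity pattern of $A$ stacked on an identity matrix. Any faster solver for sparse systems with large outliers, such as the one sought in [ABB+26, Problem 2.5], can be substituted for it.

## A Hardness Reductions

This appendix proves the two parts of Theorem 1.3.

**Two-sided scaling of square matrices.** We use the following consequence of Svensson's theorem on DAG vertex deletion [Sve13]. Under the Unique Games Conjecture, for each $c$ there is a constant $h$ for which it is NP-hard to distinguish two kinds of directed acyclic graphs on $m$ vertices:

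- YES: deleting some set of at most $m/(4c)$ vertices leaves no path with more than $h$ vertices.
- NO: deleting any set of at most $m/2$ vertices leaves a path with at least $\sqrt m$ vertices.

Let $G$ be the adjacency matrix. Put $n=2m$, $k=2\lfloor m/(4c)\rfloor$, $\Lambda=n^c$, $w=(1,-1)^\top$, and $o=(1,1)^\top$. Since $o^\top w=0$, the matrices

$$A=I+\Lambda\,G\otimes wo^\top,\qquad A^{-1}=I-\Lambda\,G\otimes wo^\top$$

are inverses. Thus $A$ has polynomial condition number. For a scaling $B=PAQ$, let $P_i,Q_i$ be the $2\times2$ diagonal blocks at vertex $i$.

In the YES case, let $U$ be the deleted set and put $L=10n\Lambda$. For $i\notin U$, let $t_i\in\{1,\dots,h\}$ be the largest number of vertices on a path that avoids $U$ and ends at $i$. Set

$$P_i=L^{t_i}I,\quad Q_i=L^{-t_i}I\quad(i\notin U),\qquad P_i=Q_i=L^{h+1}I\quad(i\in U).$$

These scalings are bounded. In $B^{-1}=Q^{-1}A^{-1}P^{-1}$, the diagonal blocks outside $U$ equal $I$. Every other entry has magnitude at most $\Lambda/L=1/(10n)$, using $t_j>t_i$ for arcs $i\to j$ that avoid $U$. So $B^{-1}$ is within $1/10$ of an orthogonal projector of rank $n-2|U|\ge n-k$. Hence $\kappa_k(B)\le11/9$.

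In the NO case, suppose $\kappa_{ck}(B)\le\Lambda$, and write $\sigma=\sigma_n(B)$. Call vertex $i$ *bad* if

$$\|P_iw\|>\Lambda\sigma\,\|Q_i^{-1}w\|.$$

The matrix $B$ maps $e_i\otimes Q_i^{-1}w$ to $e_i\otimes P_iw$, and both families of vectors are orthogonal. By the Courant–Fischer theorem, at most $ck\le m/2$ vertices are bad.

For an arc $i\to j$, the $(i,j)$ block of $B^{-1}$ has norm at most $1/\sigma$. Cauchy–Schwarz gives $\|P_j^{-1}o\|\,\|P_jw\|\ge2$, so

$$\frac1\sigma\ge\Lambda\,\|Q_i^{-1}w\|\,\|P_j^{-1}o\|\ge\frac{2\Lambda\,\|Q_i^{-1}w\|}{\|P_jw\|}.$$

If $i$ is not bad, it follows that $\|P_jw\|\ge2\|P_iw\|$. Some path with at least $\sqrt m$ vertices avoids the bad ones. Thus $\kappa_0(P)\ge2^{\sqrt m-1}>2^{n^{1/3}}$ for large $n$, proving part (a). □

**Row scaling of tall matrices.** An instance of Min-Rep is a graph on a vertex set $V$ whose edges are partitioned into nonempty groups $E_1,\dots,E_m$. The goal is a smallest vertex set containing both endpoints of some edge from every group. For every fixed $\zeta'>0$, approximating this within $2^{\log^{1-\zeta'}|V|}$ is NP-hard under quasi-polynomial reductions [Kor01].

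Use a coordinate $e_j$ for each group and a coordinate $f_a$ for each vertex. The rows of $A$ are

$$f_a\quad(a\in V),\qquad e_j\pm\Lambda(f_a+f_b)\quad(ab\in E_j),$$

with both signs included. Here $n$ is the number of rows and $\Lambda=n^{c+1}$. The cross terms cancel in $A^\top A$, so $A^\top A\succeq I$ and $A$ has polynomial condition number.

Suppose there is a solution with at most $k$ vertices, and choose one edge inside it from each group. Scale the rows $f_a$ by $1$, the two rows of each chosen edge by $1/\sqrt2$, and all other rows by $1/(2n\Lambda)$. The resulting Gram matrix is $I+Z+W$, where $Z\succeq0$ has rank at most $k$ and $0\preceq W\preceq I$. This bounded scaling has $\kappa_k\le\sqrt2$.

Conversely, suppose $\kappa_{k'}(PA)\le n^c$, normalized so that $\sigma_d(PA)=1$. Every column of $PA$ has norm at least $1$. The most heavily scaled row in each group therefore has scaling factor at least $n^{-1/2}$. The endpoints of the corresponding edges form a feasible set $U$.

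Take a minimal subset of these edges that still covers $U$. It has $t\ge|U|/2$ edges, each with an endpoint belonging to no other edge of the subset. Their rows and these private endpoints index a diagonal $t\times t$ submatrix of $PA$. Its diagonal entries have magnitude at least $\Lambda/\sqrt n>n^c$. Hence $\sigma_t(PA)>n^c$, which forces $t\le k'$ and $|U|\le2k'$.

Now run the supposed algorithm, with its polynomial time limit, for every $k\le|V|$, and keep the smallest set $U$ obtained. This approximates Min-Rep within $2\cdot2^{\log^{1-\zeta}n}$. Since $n=O(|V|^2)$, this ratio is below $2^{\log^{1-\zeta/2}|V|}$ for large instances, proving part (b). □
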